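# Settle First, Count Once: A Short Proof of Deterministic Output in Charge-Conserving Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous spiking network can process the same input through many different sequences of spikes. Yan, You, He and Zhang (2026) showed that an acyclic network of charge-conserving neurons nevertheless stops, and that its output depends only on the total external charge of each neuron. Their proof passes through three lemmas, a single-neuron theorem and a neuron-by-neuron induction. We give a direct proof in three short paragraphs. It shows that the network stops without computing any output, and then reads all outputs from one charge balance. The proof starts from the definition of the model and retains its full generality. It also identifies what a recurrent network outputs whenever it stops.

## 1. Introduction

Spiking neural networks (SNNs) can operate without a global clock. Delays and refractory periods then vary between runs, and so do the order and even the number of spikes. Yan et al. (2026, Theorem 4.5) proved that none of this affects the terminal output of an acyclic network whose neurons conserve charge and satisfy two design conditions. The output is the unique solution of $\kappa=\phi(u+W\kappa)$, where $u$ is the external charge, $W$ is the weight matrix and $\phi$ is an activation determined by the neurons.

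Their argument first develops an input–output theory for one neuron and then applies it along a topological order. This suggests a question: **can the output be found without following the computation through the network?**

It can, if termination is proved first. Whether a neuron stops depends only on whether its input stops, and the amount of input is irrelevant. Once the whole network has stopped, no charge is in transit, and conservation gives the fixed-point equation at all neurons simultaneously.

Our contributions are the following:

- **A direct proof of network determinism.** The complete argument is Appendix A.1. It invokes no outside result, and the single-neuron theorem becomes its case $n=1$.
- **A statement for arbitrary graphs.** The same argument shows that every terminating run ends at a fixed point. It also locates any failure of termination or uniqueness on a directed cycle.
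- **A short route to quantized networks.** We recover the correspondence of Yan et al. with quantized artificial neural networks (QANNs).

## 2. Related Works

**Charge conservation in spiking networks.** You et al. (2024) showed that a bipolar integrate-and-fire neuron with spike tracer (ST-BIF) computes a quantizer at equilibrium. You et al. (2025) formulated charge conservation for feedforward networks of these neurons in discrete time. The continuous-time model and the theorem proved here are due to Yan et al. (2026), whose proof is the only earlier one we know at this generality. The local ideas we use are also theirs: integrate the membrane equation, decode a silent state, and let the distance to silence decrease. Our contribution is the shorter deduction of the network theorem.

**Chip-firing and abelian networks.** We borrow two ideas from this literature (Björner et al., 1991; Björner & Lovász, 1992; Bond & Levine, 2016). One is to examine the set of vertices that fire infinitely often. The other is to write a balance equation for a completed run. The abelian theory does not apply directly, because it makes the number of messages independent of their order. An ST-BIF neuron with levels $\{0,1\}$ can fire twice on the inputs $+1,-1$, but never fires on $-1,+1$.

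**Iterations on acyclic graphs.** Robert's theorem says that a finite discrete system with an acyclic interaction graph converges to a unique fixed point (Robert, 1986). Mossé et al. (2025) treat a broad family of update modes for Boolean systems. Our uniqueness step is the standard argument from this setting.

## 3. The Charge-Conserving Model

We recall the model of Yan et al. (2026, Section 3 and Appendices A–C). There are $n$ neurons, which need not be identical.

### 3.1 Neuron Dynamics

**Conservation of charge.** Neuron $i$ has a capacitance $C_i>0$, a potential $V_i(t)\in\mathbb R$ and a discharge level $Q_i(t)\in\mathcal Q_i\subseteq\mathbb R$. Its state $(V_i,Q_i)$ starts from $(0,0)$ and is right-continuous. The level changes only at spikes, and

$$
C_i\dot V_i+\dot Q_i=I_i, \tag{1}
$$

where $I_i$ is the input current. Equation (1) is an identity of measures, so impulses are allowed. The neuron outputs $\sigma_i(Q_i)$, where $\sigma_i:\mathcal Q_i\to\mathbb R$ is any function.

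**Design conditions.** Each level $q$ has a set $\mathcal V_i^*(q)\subseteq\mathbb R$ of silent potentials. A state $(V,Q)$ is *silent* if $V\in\mathcal V_i^*(Q)$.

*(i) Decoding.* The slices $q+C_i\mathcal V_i^*(q)$, for $q\in\mathcal Q_i$, partition $\mathbb R$ into nonempty sets. Let $\mathcal D_i(z)$ be the level whose slice contains $z$. By this definition,

$$
(V,Q)\text{ is silent}\iff Q=\mathcal D_i(Q+C_iV). \tag{2}
$$

*(ii) Strict progress.* Let $\Phi_i(V,Q)=\operatorname{dist}(V,\mathcal V_i^*(Q))\in[0,\infty)$. There is $\delta_i>0$ such that every spike either ends in a silent state or lowers $\Phi_i$ by at least $\delta_i$. A silent neuron does not fire unless input moves it out of silence. We need this condition only after the neuron's input has ceased.

We write $\phi_i=\sigma_i\circ\mathcal D_i$ and let $\phi$ act componentwise. The level sets need not be discrete, and $\phi_i$ need not be monotone.

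### 3.2 Network Coupling

**Transmission.** Neuron $j$ is a *parent* of neuron $i$ if $W_{ij}\ne0$. These pairs are the edges of the interaction graph.

At time $t_{j,0}=0$, neuron $j$ sends its baseline $a_{j,0}=\sigma_j(0)$. At its $f$-th spike time $t_{j,f}$, it sends the jump $a_{j,f}$ of $\sigma_j(Q_j)$. The resulting current is

$$
I_i(t)=I_i^{\rm ext}(t)+\sum_j W_{ij}\sum_{f\ge0}a_{j,f}\,k_{ij}(t-t_{j,f}-\tau_{ijf}). \tag{3}
$$

Each kernel $k_{ij}$ has bounded support in $[0,\infty)$ and integral $1$. The delays $\tau_{ijf}\ge0$ are finite, and we allow them to vary from spike to spike. The external current $I_i^{\rm ext}$ has bounded support in $[0,\infty)$ and integral $u_i$.

**Runs.** A *run* is a trajectory of this system for all $t\ge0$, under the usual conventions for event-driven dynamics:

- **(R1)** A bounded time interval contains only finitely many spikes.
- **(R2)** No neuron remains forever in one non-silent state without firing.

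Yan et al. use both conventions tacitly, and their theorem is false without either (Appendix B). We argue about individual runs, so random timing may have any distribution.

## 4. Deterministic Output from One Charge Balance

### 4.1 Determinism of Acyclic Networks

If a run has finitely many spikes, its *terminal output* is the final value of $(\sigma_i(Q_i))_{i=1}^n$.

**Theorem 4.1 (Timing-invariant terminal output; Yan et al., 2026, Theorem 4.5).** *Suppose that the interaction graph is acyclic and that every neuron satisfies (1), (i) and (ii). Then every run with external charge $u$ has finitely many spikes, and its terminal output is the unique solution $\kappa\in\mathbb R^n$ of*

$$
\kappa=\phi(u+W\kappa). \tag{4}
$$

*In particular, this output does not depend on spike times, delays, kernels or the time course of the external input.*

*Proof sketch.* First, a neuron that fires forever has a parent that fires forever, so an acyclic network stops. Second, once all charge has arrived, (1) gives $Q_i+C_iV_i=(u+W\kappa)_i$, which (2) turns into (4). Third, two solutions that differ at a neuron differ at one of its parents, so the solution is unique. Appendix A.1 gives the three steps in full.

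**Remark 4.2 (What the proof removes).** The original proof is elementary, and the saving lies in its structure.

| | Yan et al., Appendices D.1–D.5 | Appendix A.1 below |
|---|---|---|
| Preliminary lemmas | Three | None |
| Single-neuron theorem | Proved first, then applied $n$ times | The case $n=1$, $W=0$ |
| Time of the charge balance | Each neuron's last spike | One time for the whole network |
| Equation (4) | Built along a topological order | One integration, valid on any graph |
| End of each neuron's input, and total synaptic charge | Left implicit | Proved |

Using one late time also avoids special cases. A neuron may have no last spike, or may receive more charge after it, and a balance taken at the last spike must treat both possibilities separately.

### 4.2 Implications beyond Acyclicity

Each step of the proof still gives information when the graph has cycles.

**Corollary 4.3 (Arbitrary interaction graphs).** *Drop acyclicity from Theorem 4.1, and count self-loops as cycles.*

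1. *A run with infinitely many spikes has a directed cycle on which every neuron fires infinitely often.*
2. *The terminal output of any run with finitely many spikes solves (4).*
3. *Two distinct solutions of (4) differ at every neuron of some directed cycle.*

The proof is in Appendix A.2.

**Example 4.4 (A loop that never stops).** Take one neuron with $\phi(z)=\lfloor\max(z,0)\rfloor$, $W=-0.5$ and $u=1.2$. Yan et al. (Appendix E) observe that the synchronous iteration of (4) oscillates. The right side of (4) takes nonnegative integer values, and it sends $0$ to $1$ and every positive integer to $0$. Hence (4) has no solution. By part 2, *every* continuous-time run fires forever, whatever its delays.

## 5. Realization and Correspondence to QANNs

The generalized ST-BIF neuron of Yan et al. has a finite level set $\mathcal Q$ containing $0$. Let $\mathcal D(z)$ be the largest level at most $z$, or the smallest level if there is none. In terms of the received charge $z=Q+CV$, their firing rule has a compact form: the neuron is silent when $Q=\mathcal D(z)$, and otherwise a spike moves $Q$ one level toward $\mathcal D(z)$.

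By a QANN we mean an acyclic network whose activations are right-continuous step functions with finitely many steps.

**Corollary 5.1 (SNN–QANN correspondence; cf. Yan et al., 2026, Section 5).** *The terminal output of an acyclic generalized ST-BIF network is the output of a QANN with the same weights and input $u$. Every QANN arises in this way.*

The proof is in Appendix C.

## 6. Conclusion

The determinism theorem separates into three short arguments. Termination needs no output values, the fixed-point equation needs no assumption on the graph, and uniqueness needs no dynamics. Taking them in this order removes the single-neuron theory from the proof. For recurrent networks, the remaining questions are whether a run stops and which fixed point it reaches.

## Appendix A. Proofs

### A.1 Proof of Theorem 4.1

Every nonempty set of neurons has a member with no parent in the set. Otherwise we could pass from child to parent inside the set until a neuron repeated, which would give a cycle.

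**Step 1: the run stops.** Suppose that some neuron fires infinitely often. Choose such a neuron $i$ whose parents all fire finitely often. Then (3) is a finite sum of terms of bounded support, so $I_i$ vanishes after some time. By (R1), infinitely many spikes of $i$ come after that time, and by (1) its state is constant between them. By (ii), none of them ends in silence, since such a spike would be the last. So each lowers $\Phi_i$ by at least $\delta_i$, which contradicts $0\le\Phi_i<\infty$.

**Step 2: its output solves (4).** There are finitely many spikes, so we may choose $T$ later than all spikes and all currents. Put $\kappa_j=\sigma_j(Q_j(T))$. The numbers $a_{j,f}$ are the initial value and the jumps of $\sigma_j(Q_j)$, so they sum to $\kappa_j$. Each kernel has integral $1$, so integrating (1) up to $T$ gives, for every $i$,

$$
Q_i(T)+C_iV_i(T)=u_i+\sum_jW_{ij}\sum_{f\ge0}a_{j,f}=(u+W\kappa)_i .
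$$

The state never changes after $T$, so it is silent by (R2). Hence $Q_i(T)=\mathcal D_i\big((u+W\kappa)_i\big)$ by (2), and applying $\sigma_i$ gives (4).

**Step 3: there is no other solution.** Suppose that $\kappa'\ne\kappa$ also solves (4). Choose $i$ with $\kappa'_i\ne\kappa_i$ such that the two vectors agree at all parents of $i$. Then $(W\kappa')_i=(W\kappa)_i$, so (4) gives $\kappa'_i=\kappa_i$, a contradiction. ∎

### A.2 Proof of Corollary 4.3

Step 2 does not use acyclicity, which proves part 2. Step 1 shows that every neuron firing infinitely often has a parent that does so too. Step 3 shows that if two solutions differ at a neuron, they differ at one of its parents. In each case, following such parents until a neuron repeats gives the required cycle. ∎

## Appendix B. Conventions and Counterexamples

This appendix is not used in the proof. It shows that the conventions of Section 3 are needed for the original statement to hold.

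**The run conventions.** Yan et al. use (R1) in passing from finitely many spikes after the input ends to finitely many in total. They use (R2) in their Appendix D.4, when they take a neuron that has stopped firing to be silent.

Consider one neuron with $C=1$, $\mathcal Q=\mathbb R$, $\mathcal V^*(q)=\{0\}$ and $\sigma(q)=q$. Then $\phi$ is the identity. Drive it with unit current on $[0,1]$.

- Without (R1), it may reset $V$ to $0$ at every time $1-2^{-m}$, $m\ge1$. Each spike ends in silence, so (ii) holds, but there are infinitely many spikes.
- Without (R2), it may never fire. Its output is then $0$, whereas $\phi(u)=1$.

**The form of strict progress.** Our condition (ii) follows Appendix C of Yan et al., which is the form their proof uses. The inequality printed in their Section 3 has the post-spike level on both sides:

$$
\Phi\big(V(t_f),Q(t_f)\big)\le\Phi\big(V(t_f^-),Q(t_f)\big)-\delta .
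$$

We read this as a misprint, because it does not imply termination. Take $C=1$ and levels $0,1,2$ with silent sets $[1,\infty)$, $(-\infty,-2]$ and $(-3,-1)$. The slices $[1,\infty)$, $(-\infty,-1]$ and $(-1,1)$ partition $\mathbb R$. With no input, let $(V,Q)$ alternate between $(0,0)$ and $(-1,1)$ at integer times. Charge is conserved, and with $\delta=1$ the printed inequality reads $1\le2-1$ at every spike. The neuron never stops.

## Appendix C. Proof of Corollary 5.1

**The design conditions.** The slices of a generalized ST-BIF neuron are the consecutive intervals $\mathcal D^{-1}(q)$, so (i) holds.

After the input ceases, $z=Q+CV$ is constant and $C\Phi=\operatorname{dist}(z,\mathcal D^{-1}(Q))$. Suppose that a spike lands on a level $q\ne\mathcal D(z)$. Then $\mathcal D^{-1}(q)$ is adjacent to the old slice and lies between it and $z$. So $C\Phi$ falls by the length of $\mathcal D^{-1}(q)$, which is a gap between consecutive levels. Thus (ii) holds with $\delta$ equal to the smallest gap divided by $C$. A neuron with only one level never fires and satisfies (ii) trivially.

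**From SNNs to QANNs.** Each $\sigma_i\circ\mathcal D_i$ is a right-continuous step function with finitely many steps. By Theorem 4.1, the terminal output is the unique solution of (4), which is the output of the QANN with these activations.

**From QANNs to SNNs.** Given an activation $\psi$, take as levels its breakpoints, the point $0$, and one point below all of these. Let $\sigma$ be the restriction of $\psi$ to the levels. For every $z$, the points $z$ and $\mathcal D(z)$ lie in the same step of $\psi$, so $\sigma\circ\mathcal D=\psi$. Make this choice at every node and apply Theorem 4.1. ∎
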